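# Collusion between network slice tenants: strong equilibria and the gain from dividing the cells

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the network slicing game of Guijarro, Vidal and Pla, each tenant $i$ spreads a fixed share $s_i$ over the cells of a network and competes for logit users of sensitivity $\alpha$. We ask whether a coalition of tenants can profit by changing its weights jointly while the other tenants keep theirs.

We prove that a strong equilibrium exists if and only if all cells have the same normalized capacity or the service prices are proportional to $s_i^{-1/\alpha}$. It is then unique, and it is the solution proposed by those authors. At every other Nash equilibrium, two tenants can both gain by moving weight between two cells.

For a common price, we also bound the gain of a coalition of $k$ tenants over all networks and Nash equilibria. With side payments, the worst-case factor is exactly $k^{1/(1+\alpha)}$ when $k\ge\alpha^{1+\alpha}$, and within an additive 1 of this value otherwise. Without side payments, for fixed $\alpha$ and $k\to\infty$, it is asymptotic to $k^{1/(2+2\alpha)}/K(\alpha)$, where $K(\alpha)\in[2,4)$ is given by an explicit minimization. A pair without side payments gains a factor less than $3/2$, and this bound is approached as $\alpha\to\infty$.

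## I. Introduction

Network slicing lets rival operators sell their services over one physical network. An Infrastructure Provider (InP) runs the network, and each operator becomes a Network Slice Tenant (NST) with a right to a share of it. In a widely studied arrangement, every NST splits its share into weights, one per cell, and the InP divides each cell in proportion to the weights.

Guijarro, Vidal and Pla [1] analyzed this arrangement when the NSTs compete for users who may also decline to subscribe. They proposed a solution in which the weights follow the number of subscribers in each cell. For homogeneous cells, they showed that it satisfies the first-order conditions for a Nash equilibrium, and that these conditions suffice when nearly all users subscribe. For heterogeneous cells, they found numerically that it is close to an equilibrium.

A Nash equilibrium only rules out deviations by one NST. The NSTs of [1], however, are operators who have already agreed to pool their networks, so they may also agree on their weights. Prices and shares are fixed in this model, and what is left to negotiate is territory: one NST retreats from a cell if another retreats from a different cell. We ask when such an agreement can benefit all its parties, and by how much. Throughout, agreements are binding and the NSTs outside them do not react.

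We obtain the following results.

1. We determine when an equilibrium resists every coalition that cannot make side payments. This happens exactly when the cells are homogeneous or the prices are proportional to $s_i^{-1/\alpha}$, and only at the proposed solution. Every other Nash equilibrium is blocked by a pair of NSTs (Proposition 3).

2. With a common price and side payments, the worst-case gain of $k$ NSTs is $k^{1/(1+\alpha)}$. This value is exact for $k\ge\alpha^{1+\alpha}$, and hence for every $k$ if $\alpha\le1$. It is always correct within an additive 1 (Proposition 4).

3. With a common price and no side payments, the worst-case gain grows as the square root of that value. We find its leading constant for each fixed $\alpha$ (Proposition 5). The same asymptotics give the worst-case Pareto inefficiency of the game with $k$ NSTs.

4. With a common price, the worst-case gain of a pair without side payments is below $3/2$. For fixed $k$ and $\alpha\to\infty$, the worst-case gain tends to $2-1/k$ with or without side payments (Proposition 6).

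Section II reviews earlier work and Section III recalls the model. Section IV states the results. Section V builds the scenarios that make the bounds tight, and Section VI discusses them. Section VII concludes.

## II. Related work

The model is that of [1]. Its subscription component was later tested against simulations with mobility and radio propagation in [2]. Reference [1] considers only unilateral deviations, and it leaves the price of anarchy for future work.

Caballero et al. [3] studied the same allocation rule when each slice has a fixed set of users. They proved that a Nash equilibrium protects every slice relative to static slicing, and they bounded the price of anarchy for logarithmic utilities. Service guarantees were added in [4]. Datar and Altman [5] modeled the competition between slices for users as a multi-resource Tullock contest. Ghosh [6] studied best-response dynamics in trading post and lottery Blotto games. To our knowledge, these works do not bound the gain from joint deviations of arbitrary coalitions.

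When all users subscribe, our game is a constant-sum contest over several battlefields. Spending in proportion to the battlefield values is the classical equilibrium of such contests [7], [8]. The no-subscription option destroys the constant-sum property. Our basic tool is an inequality that bounds each cell by a suitably biased constant-sum contest. Alliances in Blotto and Lotto games are studied in [9], [10], but there the allies face a common adversary and transfer budgets or battlefields. Here the members of a coalition compete with each other in every cell, and shares cannot be transferred.

Several concepts are borrowed. Strong equilibrium is due to Aumann [11]. Dubey [12] showed that Nash equilibria of smooth games are generically inefficient. Proposition 3 is in that spirit, but it identifies the exceptional instances exactly and shows that two players suffice to block. The smallest improvement ratio within a coalition was used in scheduling games by Feldman and Tamir [13], and approximate Pareto efficiency is studied in [14]. The contrast between cartels with and without transfers is central to [15]. Collusion through spheres of influence in several markets goes back at least to [16].

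## III. Model

We use the model of [1]. Until Section IV-B we keep the NST-specific prices with which that model starts. Table 1 lists the main symbols.

**Table 1. Summary of notation**

| Symbol | Meaning |
|---|---|
| $\mathcal B$, $\mathcal S$ | Sets of cells and NSTs |
| $s_i$, $p_i$ | Share and price of NST $i$ |
| $\omega_i^{(j)}$, $x_i^{(j)}$ | Weight and resource fraction of NST $i$ in cell $j$ |
| $n^{(j)}$, $n_i^{(j)}$ | Users in cell $j$, and those among them who choose NST $i$ |
| $N_i$ | Total number of subscribers of NST $i$ |
| $\alpha$, $\beta$ | User sensitivity, and $\beta=\alpha/(1+\alpha)$ |
| $\gamma^{(j)}$, $\sigma^{(j)}$ | Normalized capacity and subscription ratio |
| $\rho_i^{(j)}$, $\pi_i^{(j)}$ | Fraction of subscribers and influence of NST $i$ |
| $G_k$, $G_k^+$ | Worst-case gain of $k$ NSTs, without and with side payments |

### A. System model

There is a finite set $\mathcal B$ of cells, with capacities $c^{(j)}>0$. There is a set $\mathcal S$ of $S\ge2$ NSTs, whose shares $s_i>0$ add up to 1. NST $i$ chooses positive weights and receives a fraction $x_i^{(j)}$ of cell $j$, where

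$$\sum_{j\in\mathcal B}\omega_i^{(j)}\le s_i,\qquad x_i^{(j)}=\frac{\omega_i^{(j)}}{\sum_{t\in\mathcal S}\omega_t^{(j)}}. \tag{1}$$

We omit the superscript $(j)$ when the cell is clear.

### B. Economic model

Numbers of users are treated as positive real quantities. Each subscriber of NST $i$ pays a fixed price $p_i>0$ and receives resources $r_i=c\,x_i/n_i$. The users choose according to the logit rule

$$\frac{n_i}{n}=\frac{(r_i/p_i)^\alpha}{\sum_t(r_t/p_t)^\alpha+r_0^\alpha}, \tag{2}$$

where $\alpha>0$, and $r_0=r_0^{(j)}\ge0$ represents the no-subscription option.

Fix a reference price $p$, and let

$$b_i=(p/p_i)^\beta,\qquad \gamma=\frac{c}{n\,p\,r_0},\qquad \sigma=\frac{\sum_t n_t}{n},\qquad \rho_i=\frac{n_i}{\sum_t n_t}.$$

A *common price* means that $p_i=p$, and so $b_i=1$, for all $i$.

If $r_0>0$, dividing (2) by $1-\sigma$ and solving for $n_i$ gives

$$\frac{n_i}{n}=b_i(\gamma x_i)^\beta(1-\sigma)^{1-\beta}. \tag{3}$$

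Therefore, as in [1, Propositions 1 and 4],

$$\rho_i=\frac{b_ix_i^\beta}{\sum_tb_tx_t^\beta},\qquad \frac{\sigma}{(1-\sigma)^{1-\beta}}=\gamma^\beta\sum_tb_tx_t^\beta. \tag{4}$$

The second equation determines $\sigma\in(0,1)$ as a smooth function of the weights, strictly increasing in $\gamma$.

If $r_0=0$, we put $\gamma=\infty$ and call the cell *saturated*. Then $\sigma=1$, and the first equation in (4) still holds.

## IV. Game model and analysis

NST $i$ maximizes its revenue $p_iN_i$, where $N_i=\sum_jn_i^{(j)}$. A *deviation* of a coalition $\mathcal T\subseteq\mathcal S$ replaces the weights of its members by other weights that satisfy (1). Primes denote quantities after a deviation.

The coalition *blocks* a profile if it has a deviation with $N_i'>N_i$ for all $i\in\mathcal T$. A profile is a *Nash equilibrium* if no single NST blocks it. It is a *strong equilibrium* if no nonempty coalition blocks it.

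Let $\bar\sigma^{(j)}$ be the subscription ratio of cell $j$ when $x_i^{(j)}=s_i$ for all $i$. The *proposed solution* of [1] is

$$\omega_i^{(j)}=s_i\,q_j,\qquad q_j=\frac{n^{(j)}\bar\sigma^{(j)}}{\sum_l n^{(l)}\bar\sigma^{(l)}}. \tag{5}$$

By raising its weight, an NST takes both resources and users from its rivals. We combine the two effects in the *influence* $\pi_i$ of NST $i$ in a cell:

$$\pi_i=\theta x_i+(1-\theta)\rho_i,\qquad \theta=\frac{1-\sigma}{1-\beta\sigma}\in[0,1). \tag{6}$$

The influences are positive and add up to 1. In a saturated cell they are the fractions of subscribers. In a cell where few users subscribe, they are close to the resource fractions.

The first proposition shows that the influences control every change of weights, however large. The proofs of all propositions are in the Appendix.

**Proposition 1.** *Suppose that the weights in a cell are multiplied by factors $\xi_t>0$, $t\in\mathcal S$. Then, for every $i$,*

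$$\frac{n_i'}{n_i}\le\frac{\xi_i^\beta}{\theta\big(\sum_tx_t\xi_t\big)^\beta+(1-\theta)\sum_t\rho_t\xi_t^\beta}\le\frac{\xi_i^\beta}{\sum_t\pi_t\xi_t^\beta}. \tag{7}$$

*Moreover,*

$$\frac{\partial n_i}{\partial\omega_i}=\frac{\beta n_i(1-\pi_i)}{\omega_i},\qquad \frac{\partial n_t}{\partial\omega_i}=-\frac{\beta n_t\pi_i}{\omega_i}\quad(t\ne i). \tag{8}$$

The first derivative in (8) is the one computed in [1, Proposition 7]. Inequality (7) makes the first-order conditions sufficient at every subscription ratio.

**Proposition 2.** *A profile is a Nash equilibrium if and only if every NST uses its whole share and there are numbers $\lambda_i>0$ such that*

$$\lambda_i\omega_i^{(j)}=n_i^{(j)}\big(1-\pi_i^{(j)}\big),\qquad i\in\mathcal S,\ j\in\mathcal B. \tag{9}$$

By (1), (4) and (9), in each cell of a Nash equilibrium we have

$$x_i^{1-\beta}\propto\frac{b_i(1-\pi_i)}{\lambda_i},\qquad n_i\propto b_i^{1+\alpha}\Big(\frac{1-\pi_i}{\lambda_i}\Big)^{\alpha}, \tag{10}$$

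where the factors of proportionality depend on the cell but not on $i$.

### A. Equilibria that resist coalitions

Consider the following two conditions.

- **(C1)** The normalized capacity $\gamma^{(j)}\in(0,\infty]$ is the same in all cells.
- **(C2)** The product $p_is_i^{1/\alpha}$ is the same for all NSTs.

With a common price, (C2) says that the shares are equal.

**Proposition 3.**

1. *If (C1) or (C2) holds, the proposed solution is a strong equilibrium. In fact, no coalition can raise the revenue of one member without lowering that of another member.*
2. *Every Nash equilibrium not covered by part 1 is blocked by two NSTs. They can do so by moving an arbitrarily small amount of weight between two cells, in opposite directions.*

*Hence a strong equilibrium exists if and only if (C1) or (C2) holds, and it is then unique.*

### B. The gain of a coalition

From now on the price is common. Fix $\alpha>0$ and $k\ge2$, and define

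$$G_k(\alpha)=\sup\ \min_{i\in\mathcal T}\frac{N_i'}{N_i},\qquad G_k^+(\alpha)=\sup\ \frac{\sum_{i\in\mathcal T}N_i'}{\sum_{i\in\mathcal T}N_i}.$$

Both suprema range over all networks with $S\ge k$ NSTs, all shares, all Nash equilibria, all coalitions of size $k$, and all their deviations. The first quantity applies when each member must gain through its own subscribers. The second applies when the members can redistribute their revenue. Clearly $G_k\le G_k^+$.

**Proposition 4.** *With a common price,*

$$k^{1-\beta}\le G_k^+(\alpha)\le k^{1-\beta}+\Big(1-\frac1k\Big)\frac{\max\{0,\ \alpha-k^{1-\beta}\}}{1+\alpha}. \tag{11}$$

*In particular, $G_k^+(\alpha)=k^{1/(1+\alpha)}$ whenever $k\ge\alpha^{1+\alpha}$.*

For a probability vector $y=(y_1,\dots,y_m)$ with $m\ge2$ positive entries, let

$$P(y)=\sum_iy_i^\beta,\qquad Q(y)=\sum_i\frac{y_i^\beta}{(1-y_i)^\alpha},\qquad K(\alpha)=\inf_{m,\,y}\Big(\sqrt{P(y)}+\sqrt{Q(y)}\Big). \tag{12}$$

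**Proposition 5.** *With a common price and fixed $\alpha>0$,*

$$\lim_{k\to\infty}\frac{G_k(\alpha)}{k^{(1-\beta)/2}}=\frac1{K(\alpha)}. \tag{13}$$

*The limit is the same if the supremum is restricted to networks with two cells and to the coalition of all the NSTs.*

The constant is easy to estimate. Let $\kappa(m)=m^{(1-\beta)/2}\big(1+(1-1/m)^{-\alpha/2}\big)$. Lemma 3 shows that

$$2\le\inf_{m\in(1,\infty)}\kappa(m)\le K(\alpha)\le\min_{m\in\{2,3,\dots\}}\kappa(m)<4. \tag{14}$$

For example, when $\alpha=1$ the real minimizer is $m=1+2/\sqrt3$. Together with $m=2$, this gives $2.866<K(1)<2.872$.

The last result concerns coalitions of fixed size.

**Proposition 6.** *With a common price, for all $\alpha>0$ and $k\ge2$,*

$$G_k(\alpha)\le\Big(\tfrac54\sqrt k\Big)^{1-\beta}+\beta\Big(1-\frac1k\Big),\qquad G_2(\alpha)<\frac32. \tag{15}$$

*For fixed $k$, both $G_k(\alpha)$ and $G_k^+(\alpha)$ tend to $2-1/k$ as $\alpha\to\infty$.*

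## V. Setup of the extremal scenarios

The lower bounds in Propositions 5 and 6 require exact equilibria of heterogeneous networks. We obtain them by choosing the allocation first and then reading the shares from (9).

Each scenario has a few large NSTs and many small ones. Cell 1 has such a low normalized capacity that few of its users subscribe, and cell 2 is saturated. The large NSTs hold almost all the resources of cell 1. The small NSTs together hold almost all the subscribers of both cells. Users are counted in arbitrary units, since only ratios matter.

**Proposition 7.** *Fix $\alpha>0$, a probability vector $y$ with $m\ge2$ positive entries, and $h_1,h_2>0$. Let $L=S^{(1-\beta)/2}$. For all large $S$ there is a two-cell network with a common price, and a Nash equilibrium of it, in which the small NSTs $m+1,\dots,S$ have identical weights and the following hold as $S\to\infty$.*

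1. *In cell 1, $x_i\to y_i$ and $\pi_i\to y_i$ for $i\le m$. The small NSTs have $h_1L$ subscribers there in total.*
2. *Under any weights, each NST $i$ has $(1+o(1))(x_i')^\beta$ subscribers in cell 1, uniformly in $i$ and in the weights.*
3. *Cell 2 is saturated and has $h_2L$ users. For $i\le m$,*
$$n_i^{(2)}\to\frac{h_2}{h_1}\,y_i^\beta(1-y_i)^{-\alpha}.$$

Some of our deviations leave part of a share unused, which (1) allows, as does the best-response problem of [1]. If full use were compulsory, we could split off a negligible piece of one cell, which preserves (9), and place the surplus weight there.

## VI. Results and discussion

### A. Homogeneous cells

For homogeneous cells, Proposition 3 shows that the proposed solution resists all coalitions, at every subscription ratio. In particular, it is Pareto optimal for the NSTs.

Side payments change this conclusion: the lower bound in (11) is approached in a single cell. There, a large NST gives up resources to small NSTs, which attract more subscribers per unit of resource and pay it back.

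This example also explains why total revenue is a coarse measure of the price of anarchy in this game. With a common price, $1\le\sum_tx_t^\beta\le S^{1-\beta}$, so (4) shows that no reallocation multiplies total revenue by more than $S^{1-\beta}$. The single-cell example makes this bound tight, although its equilibrium is Pareto optimal. That loss comes entirely from the inequality of the shares. Proposition 5 measures the loss that all the NSTs would agree to remove.

### B. Heterogeneous cells

Table 2 gives a small example with $\alpha=1$ and shares $(17/18,\,1/18)$. Cell 1 has 1232 users and $\gamma^{(1)}=1/176$. Cell 2 is saturated and has 180 users.

**Table 2. An equilibrium and an agreement that blocks it (weights in units of 1/36)**

| | Equilibrium weights | Subscribers | Agreed weights | Subscribers (rounded) |
|---|---|---|---|---|
| NST 1 | $(9,\,25)$ | $84+150=234$ | $(3,\,31)$ | $68.4+175.5=243.9$ |
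| NST 2 | $(1,\,1)$ | $28+30=58$ | $(1.98,\,0.02)$ | $55.5+4.5=60.0$ |

At the first profile, $\sigma^{(1)}=1/11$, $\pi^{(1)}=(25/28,\,3/28)$ and $\pi^{(2)}=(5/6,\,1/6)$, so (9) holds exactly. The agreement raises both revenues by more than 3%.

The scenarios of Section V show two ways in which such gains become large.

The first is a *division of the cells*. The large NSTs leave the poor cell to the small ones, where the variety of offers brings in many new subscribers. In return, the small NSTs leave the saturated cell to the large ones, where no subscriber is lost. This agreement attains (13). It also multiplies the total number of subscribers by the same unbounded factor, so this territorial cartel expands the market.

The second is a *truce*. Here $k$ equal NSTs spend most of their shares offsetting each other in the poor cell. If all of them reduce their weights there, they keep almost the same resources, and they can use the released weight against outsiders in the saturated cell. This agreement attains the limit $2-1/k$.

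Finally, one justification of fixed prices in [1] is that a regulator sets them. By Proposition 3, the schedule $p_i\propto s_i^{-1/\alpha}$ is the only one under which a heterogeneous network has a strong equilibrium. It requires no information about the cells. At that equilibrium $\rho_i=s_i$, so all subscribers in a cell receive the same amount of resources.

## VII. Conclusions

We have studied joint deviations in the slicing game of [1], with outsiders held fixed.

- A strong equilibrium exists exactly when the cells are homogeneous or the prices are proportional to $s_i^{-1/\alpha}$. Every Nash equilibrium that is not strong is blocked by a pair.
- With a common price and side payments, the worst-case gain of $k\ge\alpha^{1+\alpha}$ NSTs is $k^{1/(1+\alpha)}$.
- With a common price and no side payments, it is asymptotic to $k^{1/(2+2\alpha)}/K(\alpha)$ for fixed $\alpha$, and it is below $3/2$ for pairs.

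These are worst-case results, and the extremal scenarios use very unequal shares. We have not determined $G_k$ exactly for finite $k$, nor $G_k^+$ for $k<\alpha^{1+\alpha}$. The upper bounds hold at every Nash equilibrium and do not depend on an existence or uniqueness theorem.

## Appendix: Proofs

We often use $1-\beta=1/(1+\alpha)$ and the tangent inequality $w^r\le1+r(w-1)$, valid for $w>0$ and $0<r<1$.

### A. Lemmas

Lemmas 1 and 2 use Propositions 1 and 2, whose proofs do not use the lemmas.

Fix a common price, a Nash equilibrium, and a deviation of a coalition $\mathcal T=\{1,\dots,k\}$. Number the members so that $\lambda_1\le\dots\le\lambda_k$. Sums over NSTs run over $\mathcal T$ unless stated otherwise.

In each cell, let $x_{\mathcal T}=\sum_ix_i$ and $\rho_{\mathcal T}=\sum_i\rho_i$. The fractions within the coalition are

$$\hat x_i=\frac{x_i}{x_{\mathcal T}},\qquad \hat\rho_i=\frac{\rho_i}{\rho_{\mathcal T}}=\frac{\hat x_i^\beta}{\hat A},\qquad\text{where }\hat A=\sum_i\hat x_i^\beta .$$

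Put

$$\phi=\theta x_{\mathcal T},\qquad \psi=(1-\theta)\rho_{\mathcal T},\qquad \chi=1-\phi-\psi .$$

Then $\pi_i=\phi\hat x_i+\psi\hat\rho_i$ and $0\le\chi\le1-\pi_i$ for $i\in\mathcal T$. Finally, let

$$\xi_i=\frac{\omega_i'}{\omega_i},\qquad z_i=\frac{n_i'}{n_i},\qquad u_i=\Big(\frac{\hat x_i'}{\hat x_i}\Big)^\beta,\qquad v_i=\frac{\hat\rho_i'}{\hat\rho_i}.$$

**Lemma 1.** *In every cell, the sequences $\hat x_i$, $\hat\rho_i$ and $\pi_i$ are nonincreasing in $i\in\mathcal T$, and*

$$\frac1{z_i}\ge\frac{\phi}{u_i}+\frac{\psi}{v_i}+\frac{\chi}{\xi_i^\beta}. \tag{16}$$

*Moreover, for every $i\in\mathcal T$,*

$$\sum_jn_i^{(j)}\big(1-\pi_i^{(j)}\big)\big(\xi_i^{(j)}-1\big)\le0. \tag{17}$$

*Proof.* If $x_i>x_t$ in a cell, then $\rho_i>\rho_t$ and $\pi_i>\pi_t$. By (10), $\lambda_i$ is proportional to $(1-\pi_i)x_i^{\beta-1}$, so $\lambda_i<\lambda_t$. This proves the monotonicity.

Let $\hat U=(\sum_t\hat x_t\xi_t)^\beta$ and $\hat V=\sum_t\hat\rho_t\xi_t^\beta$. Then $u_i=\xi_i^\beta/\hat U$ and $v_i=\xi_i^\beta/\hat V$. Outsiders have $\xi_t=1$, so concavity gives

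$$\Big(\sum_{t\in\mathcal S}x_t\xi_t\Big)^\beta\ge x_{\mathcal T}\hat U+1-x_{\mathcal T},\qquad \sum_{t\in\mathcal S}\rho_t\xi_t^\beta=\rho_{\mathcal T}\hat V+1-\rho_{\mathcal T}.$$

Substituting into the first inequality of (7) gives (16).

By (9), the left side of (17) equals $\lambda_i\big(\sum_j\omega_i'^{(j)}-s_i\big)\le0$. ∎

Now take coefficients $\mu_1\ge\dots\ge\mu_k>0$, the same in all cells. Write $\|\mu\|=(\sum_i\mu_i^{1+\alpha})^{1-\beta}$. In each cell, define

$$\langle f\rangle=\frac{\sum_i\mu_in_if_i}{\sum_i\mu_in_i},\qquad X=\frac{\|\mu\|}{\sum_i\mu_i\hat x_i^\beta},\qquad Y=\frac{\mu_1}{\sum_i\mu_i\hat\rho_i}. \tag{18}$$

**Lemma 2.** *In every cell, $\langle u\rangle\le X$, $\langle v\rangle\le Y$ and $\langle\hat x\rangle\ge1/k$. Furthermore,*

$$\min_i\frac{N_i'}{N_i}\le\frac{\sum_i\mu_iN_i'}{\sum_i\mu_iN_i}\le\max_{j\in\mathcal B}\ \max\Big\{X+\beta\big(1-\langle\hat x\rangle\big),\ Y+\beta\Big(1-\frac1k\Big)\Big\}. \tag{19}$$

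*Proof.* Within a cell, $n_i$ is proportional to $\hat x_i^\beta$ and to $\hat\rho_i$. Hölder's inequality gives $\sum_i\mu_i(\hat x_i')^\beta\le\|\mu\|$, so $\langle u\rangle\le X$. Also $\sum_i\mu_i\hat\rho_i'\le\mu_1$, so $\langle v\rangle\le Y$. The sequence $\mu_in_i$ is nonincreasing. Hence Chebyshev's sum inequality gives $\langle\hat x\rangle\ge1/k$ and $\langle\hat\rho\rangle\ge1/k$.

A harmonic mean is at most the corresponding arithmetic mean, so (16) implies

$$z_i\le\phi u_i+\psi v_i+\chi\xi_i^\beta .$$

The tangent inequality and $\chi\le1-\pi_i$ give $\chi\xi_i^\beta\le(1-\beta)\chi+\beta(1-\pi_i)\xi_i$. Since $1-\pi_i=\chi+\phi(1-\hat x_i)+\psi(1-\hat\rho_i)$, we obtain

$$z_i-\beta(1-\pi_i)(\xi_i-1)\le\phi\big[u_i+\beta(1-\hat x_i)\big]+\psi\big[v_i+\beta(1-\hat\rho_i)\big]+\chi .$$

As $Y\ge1$, the average $\langle\cdot\rangle$ of the right side is at most the right side of (19). Multiply by $\mu_in_i$ and add over all members and cells. By (17), the sum of the left sides is at least $\sum_i\mu_iN_i'$. This proves the second inequality of (19), and the first is immediate. ∎

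**Lemma 3.** *The bounds (14) hold. For $0<\eta<1$, let $K_\eta$ be the infimum of*

$$\Big(\sum_iy_i^\beta\Big)^{1/2}+\Big(\sum_iy_i^\beta\big(1-(1-\eta)y_i\big)^{-\alpha}\Big)^{1/2}$$

*over the same vectors as in (12). Then $K_\eta\to K(\alpha)$ as $\eta\to0$.*

*Proof.* Concavity of the square root, with weights $y_i$, gives

$$\sqrt{P(y)}+\sqrt{Q(y)}\ge\sum_iy_i\,\kappa(1/y_i),$$

with equality for uniform vectors. Clearly $\kappa\ge2$. For $m=\lceil\alpha\rceil+1$ we have $m^{1-\beta}\le(\alpha+2)^{1/(1+\alpha)}\le2$ and $(1-1/m)^{-\alpha}\le e$. Thus $\kappa(m)\le\sqrt2(1+\sqrt e)<4$, which proves (14).

Next, $K_\eta\le K(\alpha)$. If all $y_i\le1-\sqrt\eta$, then $1-(1-\eta)y_i\le(1+\sqrt\eta)(1-y_i)$, so the displayed expression is at least $(1+\sqrt\eta)^{-\alpha/2}K(\alpha)$. Otherwise, its second sum is at least $(1-\sqrt\eta)^\beta(2\sqrt\eta)^{-\alpha}$, which tends to infinity as $\eta\to0$. ∎

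### B. Proof of Proposition 1

Let $U=(\sum_{t\in\mathcal S}x_t\xi_t)^\beta$ and $V=\sum_{t\in\mathcal S}\rho_t\xi_t^\beta$. By (4),

$$\frac{n_i'}{n_i}=\zeta\,\xi_i^\beta,\qquad\text{where }\zeta=\frac{\sigma'}{\sigma V}.$$

In a saturated cell, $\theta=0$ and $\zeta=1/V$, so (7) holds with equality.

Otherwise, (3) and the tangent inequality give

$$\zeta U=\Big(\frac{1-\sigma'}{1-\sigma}\Big)^{1-\beta}\le1+(1-\beta)\frac{\sigma-\sigma'}{1-\sigma}.$$

Since $1-\theta=(1-\beta)\sigma/(1-\beta\sigma)$, it follows that

$$\zeta\big(\theta U+(1-\theta)V\big)\le\theta+\frac{(1-\beta)(\sigma-\sigma')}{1-\beta\sigma}+\frac{(1-\beta)\sigma'}{1-\beta\sigma}=1 .$$

This is the first inequality of (7). The second follows from $U\ge\sum_{t\in\mathcal S}x_t\xi_t^\beta$.

The first and last expressions in (7) are smooth in $\xi$ and agree at $\xi=(1,\dots,1)$. One bounds the other, so they have the same gradient there. This gives (8). ∎

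### C. Proof of Proposition 2

By (8), $\partial N_i/\partial\omega_i^{(j)}>0$. A best response therefore uses the whole share. Since its weights are positive, it also equalizes these derivatives across the cells. This gives (9).

Conversely, assume the conditions and let NST $i$ deviate alone. In each cell, (7), the inequality between harmonic and arithmetic means, and the tangent inequality give

$$\frac{n_i'}{n_i}\le\frac{\xi_i^\beta}{\pi_i\xi_i^\beta+1-\pi_i}\le\pi_i+(1-\pi_i)\xi_i^\beta\le1+\beta(1-\pi_i)(\xi_i-1).$$

Multiplying by $n_i$, adding over the cells and using (9), we get

$$N_i'\le N_i+\beta\lambda_i\Big(\sum_j\omega_i'^{(j)}-s_i\Big)\le N_i. \qquad ∎$$

### D. Proof of Proposition 3

*Part 1.* At the proposed solution, $x_i^{(j)}=s_i$. Hence $\rho_i$ does not depend on the cell, and $n_i^{(j)}=N_iq_j$. Under (C1), $\theta$ does not depend on the cell. By (4), condition (C2) is equivalent to $\rho_i=s_i$ for all $i$. In either case, $\pi_i$ does not depend on the cell.

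Let $\mathcal T$ deviate, and put

$$\pi_{\mathcal T}=\sum_{i\in\mathcal T}\pi_i,\qquad E_j=\sum_{i\in\mathcal T}\pi_i\big(\xi_i^{(j)}\big)^\beta .$$

The share constraints read $\sum_jq_j\xi_i^{(j)}\le1$. Jensen's inequality therefore gives $\sum_jq_jE_j\le\pi_{\mathcal T}$. The function $E\mapsto E/(E+1-\pi_{\mathcal T})$ is concave and nondecreasing on $(0,\infty)$. By (7) and Jensen's inequality again,

$$\sum_{i\in\mathcal T}\pi_i\frac{N_i'}{N_i}\le\sum_jq_j\frac{E_j}{E_j+1-\pi_{\mathcal T}}\le\pi_{\mathcal T}.$$

So if one ratio $N_i'/N_i$ exceeds 1, another is below 1.

*Part 2.* Take any Nash equilibrium. Suppose first that the vector $\pi^{(j)}$ is the same in all cells. By (10), so is $x^{(j)}$. All shares are used, so $x^{(j)}=s$. Then (9) shows that $\omega_i^{(j)}$ is proportional to $n^{(j)}\bar\sigma^{(j)}$, and the profile is the proposed solution.

Moreover, $\pi^{(j)}=\rho+\theta^{(j)}(s-\rho)$. Hence either $\rho=s$, which is (C2), or $\theta^{(j)}$ is constant. In the latter case $\sigma^{(j)}$, and therefore $\gamma^{(j)}$, is constant, which is (C1). So this equilibrium is covered by part 1.

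Suppose now that $\pi^{(j)}\ne\pi^{(l)}$ for two cells $j$ and $l$. For $r\in\mathcal S$, let

$$d_r=\frac{1-\pi_r^{(j)}}{1-\pi_r^{(l)}}.$$

Let $i$ maximize $d_r$, and let $t$ minimize it. Both influence vectors add up to 1, so $d_i>1>d_t$. Thus $\pi_i^{(j)}<\pi_i^{(l)}$ and $\pi_t^{(j)}>\pi_t^{(l)}$. By (10), $n_r^{(j)}/n_r^{(l)}$ is proportional to $d_r^\alpha$.

By (8) and (9), the marginal harm that the weight of $i$ does to $t$ in a cell is

$$H_{it}=-\frac{\partial n_t}{\partial\omega_i}=\beta\lambda_i\,\frac{n_t}{n_i}\,\frac{\pi_i}{1-\pi_i}.$$

Consequently,

$$\frac{H_{it}^{(j)}}{H_{it}^{(l)}}=\Big(\frac{d_t}{d_i}\Big)^\alpha\frac{\pi_i^{(j)}}{d_i\,\pi_i^{(l)}}<1,\qquad \frac{H_{ti}^{(j)}}{H_{ti}^{(l)}}=\Big(\frac{d_i}{d_t}\Big)^\alpha\frac{\pi_t^{(j)}}{d_t\,\pi_t^{(l)}}>1 .$$

Let $i$ move weight $\varepsilon$ from $l$ to $j$, and let $t$ move weight $\varepsilon$ from $j$ to $l$. By (9), neither move has a first-order effect on the NST that makes it. Therefore

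$$N_t'-N_t=\varepsilon\big(H_{it}^{(l)}-H_{it}^{(j)}\big)+O(\varepsilon^2),\qquad N_i'-N_i=\varepsilon\big(H_{ti}^{(j)}-H_{ti}^{(l)}\big)+O(\varepsilon^2).$$

Both differences are positive for small $\varepsilon>0$. ∎

### E. Proof of Proposition 4

Apply Lemma 2 with all $\mu_i=1$, and write $F=k^{1-\beta}$. Then $X=F/\hat A$ and $Y=1$. Let $g=1-\langle\hat x\rangle\in[0,1-1/k]$. The tangent inequality gives

$$\hat A-1=\sum_i\hat x_i^\beta\big(1-\hat x_i^{1-\beta}\big)\ge(1-\beta)\sum_i\hat x_i^\beta(1-\hat x_i)=(1-\beta)\hat Ag .$$

Hence

$$X+\beta g\le F\big(1-(1-\beta)g\big)+\beta g=F+g\,\frac{\alpha-F}{1+\alpha}.$$

This computation holds for any probability vector $\hat x$. For the uniform vector it reads

$$1+\beta\Big(1-\frac1k\Big)\le F+\Big(1-\frac1k\Big)\frac{\alpha-F}{1+\alpha}.$$

So both terms in (19) are at most the upper bound in (11).

For the lower bound, take one cell and $S=k$. The Nash equilibrium is $\omega_i=s_i$. Let all the NSTs deviate to the same weight $\min_is_i$. By (4), $\sigma'/\sigma\to F/\sum_is_i^\beta$ as $\gamma\to0$. Now let $s\to(1,0,\dots,0)$. ∎

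### F. Proof of Proposition 5

Write $L=k^{(1-\beta)/2}$ and $K=K(\alpha)$.

*Lower bound.* Fix $y$, and write $P=P(y)$ and $Q=Q(y)$. Apply Proposition 7 with $S=k$, $h_1=\sqrt Q$ and $h_2=\sqrt P$. At the equilibrium,

$$\sum_{i\le m}N_i\to\sqrt P\big(\sqrt P+\sqrt Q\big),\qquad \sum_{i>m}N_i=(1+o(1))\big(\sqrt P+\sqrt Q\big)L .$$

By using small weights, the coalition of all NSTs can produce any positive resource fractions in each cell. By (4), it can therefore produce any positive fractions of subscribers in cell 2.

In cell 1, divide a fraction $1-1/k$ of the resources equally among the small NSTs. Together they obtain $(1+o(1))L^2$ subscribers there. In cell 2, divide a fraction $1-1/k$ of the $\sqrt P\,L$ subscribers among the large NSTs, in proportion to their values $N_i$.

Every NST then gains a factor of at least $(1-o(1))L/(\sqrt P+\sqrt Q)$. Since $y$ is arbitrary, $\liminf G_k/L\ge1/K$.

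*Upper bound.* We choose coefficients $\mu_i$ adapted to the equilibrium and bound the weighted gain cell by cell.

Fix $0<\varepsilon<1/4$ and an integer $m$ with $K^2m^{\beta-1}\le\varepsilon$. Then $1/m\le\varepsilon$. Let $k>m$, and use the notation of Appendix A. All $o(\cdot)$ terms refer to $k\to\infty$ and are uniform over networks, equilibria, cells and deviations.

*Step 1: the coefficients.* Let $\nu_i=\min\{1,(m/i)^{1-\beta}\}$. Then

$$1\le\|\nu\|\le\big(m(1+\ln k)\big)^{1-\beta}=o(L).$$

By Lemma 1, $\hat x_i\le1/i$ and $\pi_i\le1/i$. So, in every cell,

$$D:=\sum_i\nu_i\hat x_i^\beta\ge\sum_i\min\{i,m\}^{1-\beta}\hat x_i\ge\max\Big\{1,\ m^{1-\beta}\sum_{i>m}\hat x_i\Big\}. \tag{20}$$

Let $a_i=\lambda_i^{-\alpha}/\sum_t\lambda_t^{-\alpha}$ and $a=\sum_{i\le m}a_i$. These numbers do not depend on the cell. In each cell put $Z=\sum_ta_t(1-\pi_t)^\alpha$. By (10), and because $\pi_t\le\varepsilon$ for $t>m$,

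$$a_i=Z\hat\rho_i(1-\pi_i)^{-\alpha},\qquad (1-a)(1-\varepsilon)^\alpha\le Z\le1. \tag{21}$$

Finally, set

$$\tau=\frac1{\max\{K-aL,\ 1/K\}},\qquad \mu_i=1+\tau L\nu_i .$$

Then

$$\frac1K\le\tau\le K,\qquad aL+\frac1\tau\ge K, \tag{22}$$

and the last inequality is an equality when $\tau<K$. The triangle inequality gives $\|\mu\|\le L^2+KL\|\nu\|=(1+o(1))L^2$.

*Step 2: four classes of cells.* Since $\phi+\psi+\chi=1$, every cell satisfies at least one of the following conditions. We assign it to the first one that it satisfies.

(a) *Cells with $\chi\ge\varepsilon$.* By (16) and $1-\pi_i\ge\chi$, we have $z_i\le\varepsilon^{-2}(1-\pi_i)\xi_i^\beta$. The tangent inequality and (17) give

$$\sum_{j\in\mathcal B}n_i^{(j)}\big(1-\pi_i^{(j)}\big)\big(\xi_i^{(j)}\big)^\beta\le N_i .$$

So these cells together contribute at most $\varepsilon^{-2}N_i$ to $N_i'$.

(b) *Cells with $\phi\ge\varepsilon$ and $\psi\ge\varepsilon$.* By (16), $z_i\le\min\{u_i,v_i\}/\varepsilon$. We have $\sum_in_iv_i=\sum_in_i$. Lemma 2 with coefficients $\nu$, together with $D\ge1$, gives $\sum_i\nu_in_iu_i\le\|\nu\|\sum_i\nu_in_i$. Therefore

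$$\sum_i\mu_in_iz_i\le\frac1\varepsilon\Big(\sum_in_iv_i+\tau L\sum_i\nu_in_iu_i\Big)\le\frac{\|\nu\|}{\varepsilon}\sum_i\mu_in_i ,$$

and so $\langle z\rangle=o(L)$.

(c) *Cells with $\psi\ge1-2\varepsilon$.* By (16) and Lemma 2, $\langle z\rangle\le Y/(1-2\varepsilon)$. Let $R=\sum_{i\le m}\hat\rho_i$. Then

$$\frac LY\ge\frac{\tau L}{1+\tau L}\Big(\frac1\tau+LR\Big).$$

If $R>\varepsilon$, the expression in parentheses exceeds $K$ for large $k$. If $R\le\varepsilon$, then $\pi_i\le\phi+R\le3\varepsilon$ for $i\le m$, and (21) gives $R\ge(1-3\varepsilon)^\alpha a$. Using (22), in both cases

$$\frac LY\ge(1-o(1))(1-3\varepsilon)^\alpha K .$$

(d) *Cells with $\phi\ge1-2\varepsilon$.* By (16) and Lemma 2, $\langle z\rangle\le X/(1-2\varepsilon)$. Also

$$\frac LX\ge(1-o(1))\Big(\frac{\hat A}L+\tau D\Big).$$

If $\tau D\ge K$, the expression in parentheses is at least $K$.

Suppose instead that $\tau D<K$. Since $D\ge1$, we have $\tau<K$. Thus $aL+1/\tau=K$, and in particular $a\le K/L=o(1)$. Since $\tau\ge1/K$, we also have $D<K^2$. By (20) and the choice of $m$, this gives $\sum_{i>m}\hat x_i\le\varepsilon$.

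For $i\le m$, let $y_i=\hat x_i/\sum_{t\le m}\hat x_t$. Then $\hat x_i\ge(1-\varepsilon)y_i$ and $\pi_i\ge\phi\hat x_i\ge(1-3\varepsilon)y_i$. It follows that $D\ge(1-\varepsilon)\sum_{i\le m}y_i^\beta$ and, by (21),

$$a\hat A=Z\sum_{i\le m}\frac{\hat x_i^\beta}{(1-\pi_i)^\alpha}\ge(1-\varepsilon)Z\sum_{i\le m}\frac{y_i^\beta}{\big(1-(1-3\varepsilon)y_i\big)^\alpha}.$$

The Cauchy–Schwarz inequality and $Z\le1$ now give

$$K\Big(\frac{\hat A}L+\tau D\Big)=\Big(aL+\frac1\tau\Big)\Big(\frac{\hat A}L+\tau D\Big)\ge\Big(\sqrt{a\hat A}+\sqrt D\Big)^2\ge(1-\varepsilon)Z\,K_{3\varepsilon}^2 .$$

By (21), $Z\ge(1-o(1))(1-\varepsilon)^\alpha$.

*Step 3: conclusion.* The ratio $\sum_i\mu_iN_i'/\sum_i\mu_iN_i$ is at most $\varepsilon^{-2}$ plus the largest value of $\langle z\rangle$ in classes (b)–(d). It is also at least $\min_iN_i'/N_i$. Hence

$$\limsup_{k\to\infty}\frac{G_k}L\le\frac1{1-2\varepsilon}\max\Big\{\frac1{(1-3\varepsilon)^\alpha K},\ \frac{K}{(1-\varepsilon)^{1+\alpha}K_{3\varepsilon}^2}\Big\}.$$

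By Lemma 3, the right side tends to $1/K$ as $\varepsilon\to0$. ∎

### G. Proof of Proposition 6

*The bounds (15).* Let $\delta=(1+\beta)/2$. Apply Lemma 2 with the decreasing coefficients $\mu_i=i^\delta-(i-1)^\delta$. Chebyshev's sum inequality gives $\sum_i\mu_i\hat\rho_i\ge k^{\delta-1}$, so $Y\le(\sqrt k)^{1-\beta}$.

The function $\hat x\mapsto\sum_i\mu_i\hat x_i^\beta$ is concave on the set of nonincreasing probability vectors. The extreme points of that set are the uniform vectors on $\{1,\dots,r\}$, where the function equals $r^{\delta-\beta}\ge1$. Hence $X\le\|\mu\|$.

For $i\ge2$, Jensen's inequality gives

$$\mu_i^{1+\alpha}=\Big(\int_{i-1}^i\delta w^{\delta-1}\,dw\Big)^{1+\alpha}\le\delta^{1+\alpha}\int_{i-1}^iw^{-1/2}\,dw .$$

Since $\delta^{1+\alpha}\le e^{-1/2}<5/8$, we get

$$\sum_i\mu_i^{1+\alpha}\le1+\tfrac54(\sqrt k-1)\le\tfrac54\sqrt k .$$

The first bound in (15) now follows from (19).

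For $k=2$, the inequality $(2^{\delta-1}-1)^2\ge0$ gives $\mu_2=2^\delta-1\le2^{\beta-1}$. Thus $\mu_2^{1+\alpha}\le1/2$, and both $X$ and $Y$ are at most $(3/2)^{1-\beta}$. Therefore

$$G_2\le(3/2)^{1-\beta}+\frac\beta2<1+\frac{1-\beta}2+\frac\beta2=\frac32 .$$

*The limit $\alpha\to\infty$.* By (11), $\limsup_{\alpha\to\infty}G_k^+\le2-1/k$.

For the lower bound, fix $\alpha$ and $h>0$. Apply Proposition 7 with $m=k$, $y$ uniform, $h_1=1$ and $h_2=h(1-1/k)^\alpha$. Let $\mathcal T$ consist of the large NSTs. As $S\to\infty$, each of them has

$$n_i^{(1)}\to k^{-\beta},\qquad n_i^{(2)}\to hk^{-\beta},\qquad \pi_i^{(1)}\to1/k,\qquad \pi_i^{(2)}=\rho_i^{(2)}\to0 .$$

By (9), $\omega_i^{(1)}/\omega_i^{(2)}\to(1-1/k)/h$.

Let each member keep a fixed fraction $\eta\in(0,1)$ of its weight in cell 1 and move the rest to cell 2. Its resource fraction in cell 1 still tends to $1/k$, so $z_i^{(1)}\to1$. In cell 2, (4) gives

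$$z_i^{(2)}\to\Big(1+\frac{(1-\eta)(1-1/k)}h\Big)^\beta .$$

Letting $S\to\infty$ and then $\eta\to0$, we obtain

$$G_k(\alpha)\ge\frac{1+h^{1-\beta}(h+1-1/k)^\beta}{1+h}.$$

Letting $\alpha\to\infty$ and then $h\to0$ gives $\liminf_{\alpha\to\infty}G_k\ge2-1/k$. Since $G_k\le G_k^+$, both limits follow. ∎

### H. Proof of Proposition 7

*Cell 1.* Define $f$ by $(S-m)^{1-\beta}f^\beta=h_1L$. Then $f\to0$. Prescribe

$$x_i=(1-f)y_i\quad(i\le m),\qquad x_i=\frac f{S-m}\quad(i>m).$$

Put $\sigma^{(1)}=L^{-2}$ and $n^{(1)}=L^2\sum_{t\in\mathcal S}x_t^\beta$, and choose $\gamma^{(1)}$ so that (4) holds. Then $n_i^{(1)}=x_i^\beta$ and $\theta^{(1)}\to1$, which gives part 1.

For any other weights, (3) gives

$$n_i'=(x_i')^\beta\Big(\frac{1-\sigma'}{1-\sigma}\Big)^{1-\beta}.$$

Adding over $i$, we get $\sigma'n^{(1)}\le L^2/(1-\sigma)$. Since $n^{(1)}\ge h_1L^3$, it follows that $\sigma'=O(1/L)$ uniformly. This gives part 2.

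*Cell 2.* Let $e_i=(x_i^{(1)})^\beta(1-\pi_i^{(1)})^{-\alpha}$. The map $r\mapsto r(1-r)^{-\alpha}$ is an increasing bijection from $(0,1)$ onto $(0,\infty)$. By the intermediate value theorem, there are $C>0$ and a probability vector $\rho^{(2)}$ such that

$$\rho_i^{(2)}\big(1-\rho_i^{(2)}\big)^{-\alpha}=Ce_i,\qquad i\in\mathcal S. \tag{23}$$

Let cell 2 be saturated, with $h_2L$ users, and prescribe $x_i^{(2)}\propto(\rho_i^{(2)})^{1/\beta}$. Then $\pi^{(2)}=\rho^{(2)}$.

The small NSTs are identical, so each has influence at most $1/(S-m)$ in both cells. Adding (23) over them gives

$$\sum_{i>m}\rho_i^{(2)}=(1+o(1))\,Ch_1L .$$

In particular, $C=O(1/L)$. For $i\le m$ we have $e_i\to y_i^\beta(1-y_i)^{-\alpha}$, and so $\rho_i^{(2)}\le Ce_i\to0$. The sum above therefore tends to 1, that is, $Ch_1L\to1$. Substituting this into (23) gives part 3.

*Equilibrium.* In both cells, $x_i^\beta(1-\pi_i)^{-\alpha}$ is proportional to $e_i$. Equivalently, $x_i^{1-\beta}\propto e_i^{1/\alpha}(1-\pi_i)$.

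Set $\lambda_i=\Lambda e_i^{-1/\alpha}$ and define the weights by (9), with $\Lambda>0$ chosen so that all the weights add up to 1. In each cell,

$$\omega_i\propto x_i^\beta(1-\pi_i)e_i^{1/\alpha}\propto x_i ,$$

so these weights produce the prescribed allocation. With the shares $s_i=\omega_i^{(1)}+\omega_i^{(2)}$, Proposition 2 shows that they form a Nash equilibrium. ∎
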